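# A convergence criterion for the root series of regular quasi-birth-death processes with time-varying periodic transition rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stable quasi-birth-death processes whose transition rates are smooth periodic functions of time. The generating function of the periodic steady state is meromorphic, and summing over its poles gives a series for the level probabilities. We determine when this series is valid, under a regularity assumption that holds for an open dense set of upward rate matrices. The criterion is that the eigenvalues of one matrix, generically the upward rate matrix itself, avoid zero and move only along fixed rays. If they do, the series is exact from level two on for every boundary, and the truncation error decays faster than any power of the number of terms. If they do not, any prescribed ordering and grouping of the terms fails at every level for a residual set of boundary rates. The series is still Abel summable if the eigenvalues avoid a line through the origin. The criterion is met by multi-server queues with phase-type service and generalized Erlang arrivals whose positive phase rates vary independently. It is also met for general phase-type arrivals with a fixed transition graph, apart from finitely many service speeds.

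## 1 Introduction

In this paper, we ask when the periodic steady state of a queue can be recovered from the singularities of its generating function. The model is a quasi-birth-death process (QBD) with finitely many phases and rates of period one. Each zero of a characteristic determinant outside the unit circle contributes a term that is geometric in the level, up to a polynomial factor. We call the sum of these terms the *root series*.

For constant rates the steady state involves finitely many roots. The resulting spectral expansion is treated by Mitrani and Chakka [18] and by Gail, Hantler and Taylor [6]. For periodic rates there are usually infinitely many roots. The series may then diverge, or converge and miss an entire part of the generating function.

Breuer [2] studies the periodic $BMAP/PH/c$ queue. Margolius derives integral equations for periodic QBDs [13] and analogues of the matrices $R$ and $G$ [14], and uses the singularities to obtain asymptotics in the level [15, 16]. In [17] she gives the root series of the periodic $E_k/E_m/1$ queue, with an error bound of fixed polynomial order at each level $j\ge3$, and proposes the method for other level-independent QBDs. In that queue all arrival phases share one rate and all service phases share another, so the matrices involved commute at different times. The time-varying phase-type models of Nelson and Taaffe [19] have no such structure.

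Our main result, Theorem 1, is a necessary and sufficient condition for the series of a stable, regular QBD to be valid for all boundaries. No commutativity is assumed. Theorem 2 verifies the condition for multi-server phase-type queues, with the exceptions stated in the abstract. For these queues the error bound covers every level $j\geq 1$, and it is exponentially small when the rates are analytic. On the other hand, the condition fails on an open set of processes with only two phases. We also give an $MAP_t/M/1$ queue with sinusoidal rates whose root series converges to the wrong answer.

The closest analytic work concerns first-order differential systems. Expansion by contour integration, for weights of constant argument, goes back to Birkhoff and Langer [1]. Lunyov and Malamud [12] prove basis theorems for real, invertible, diagonal weights under a separation condition. The approximate eigenfunctions of Section 6 are of the kind constructed by Davies [3] and by Dencker, Sjöstrand and Zworski [5]. For known failures of the basis property, see [4, 8]. Our problem differs in that it is quadratic in the spectral parameter, its leading coefficient is often singular, and only the roots outside the unit circle are used. We must also exclude groupings of unbounded size, which Lemma 7 does by a continuity argument.

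Section 2 sets up the series. Section 3 states the criterion and applies it to phase-type queues. Sections 4 and 5 prove sufficiency and the error bound, and Section 6 proves necessity. Section 7 treats summation and gives two examples.

## 2 Review of quasi-birth-death processes with periodic rates

All rates are $C^\infty$ functions on $\mathbb T=\mathbb R/\mathbb Z$. The generator is

$$
Q(t)=\begin{bmatrix}B&Q_{0,1}&&&\\ Q_{1,0}&A_0&A_1&&\\ &A_{-1}&A_0&A_1&\\ &&\ddots&\ddots&\ddots\end{bmatrix},
$$

where the $A_i(t)$ are $K\times K$ and level $0$ has finitely many states. We call $(B,Q_{0,1},Q_{1,0})$ the *boundary*. Put

$$
A(z,t)=zA_1(t)+A_0(t)+z^{-1}A_{-1}(t),\qquad L(z)y=\dot y-yA(z,\cdot).
$$

Let $\Phi(z,u,t)$ solve $\partial_t\Phi=\Phi A(z,t)$ with $\Phi(z,u,u)=I$.

Functions are row-vector valued and periodic. We write $H^m$ for the Sobolev spaces on $\mathbb T$ and $\|\cdot\|$ for the $L^2$ norm. The positive constants $C$ and $c$ may change from line to line.

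We assume throughout that the process is *stable*, meaning that $\Phi(z_0,0,1)$ has spectral radius less than one for some $z_0>1$. This follows from negative mean drift when the phase process is irreducible. Indeed, if $\pi(t)$ is its periodic distribution, then the Perron root of $\Phi(z,0,1)$ equals one at $z=1$ and has derivative $\int_0^1\pi(A_1-A_{-1})\mathbf 1\,dt$ there.

Let $\Psi_j(u,t)$ be the matrix of probabilities of going from level $1$ at time $u$ to level $j$ at time $t$ without visiting level $0$. Comparison with the process without a boundary gives, entrywise,

$$
\sum_{j\ge1}z_0^{j-1}\Psi_j(u,t)\le\Phi(z_0,u,t)\le Ce^{-c(t-u)}.
$$

The same comparison shows that level $0$ is reached almost surely from every state. In the spirit of [14], define

$$
(Nf)(t)=\int_{-\infty}^tf(u)\Psi_1(u,t)\,du,\qquad Ry=N(yA_1),\qquad Gf=(Nf)A_{-1}.
$$

Splitting a path at its last jump from level $j-1$ to level $j$ gives, by induction,

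$$
R^{j-1}Nf(t)=\int_{-\infty}^tf(u)\Psi_j(u,t)\,du,\qquad \|R^{j-1}Nf\|_\infty\le Cz_0^{-j}\|f\|_{L^1}.\tag{1}
$$

Let $(p_j(t))_{j\ge0}$ be a periodic distribution. It solves a linear differential equation in $\ell^1$ with bounded coefficients, so it is smooth, and it is analytic if the rates are. Splitting at the last exit from level $0$ gives

$$
p_j=R^{j-1}Nf\quad(j\ge1),\qquad f=p_0Q_{0,1}.
$$

Hence

$$
P(z,\cdot)=\sum_{j\ge1}p_jz^j=z(I-zR)^{-1}Nf .\tag{2}
$$

A *root* is a number $\chi$ with $|\chi|>1$ and $\det(I-\Phi(\chi,0,1))=0$. The roots do not depend on the boundary. The next lemma is the periodic form of the standard factorization for QBDs (see [9] for the constant-rate theory).

**Lemma 1.** *The operator $N$ is bounded from $H^m$ to $H^{m+1}$ for each integer $m\ge0$, and is an isomorphism from $L^2$ to $H^1$. Moreover,*

$$
L(z)=(I-z^{-1}G)\,N^{-1}(I-zR).\tag{3}
$$

*The operator $R$ is compact on each $H^m$, and the roots are the reciprocals of its nonzero eigenvalues.*

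*Proof.* The forward equation for $\Psi_1$ shows that $y=Nf$ satisfies

$$
\dot y-yA_0-(Ry)A_{-1}=f.
$$

The mapping properties follow by induction on $m$, and they imply compactness. The left side defines an operator of index zero from $H^1$ to $L^2$. It is onto, so it equals $N^{-1}$. Multiplying out gives (3).

By (1), the eigenvalues of $R$ have modulus at most $1/z_0$. The kernel of $G$ is a first passage density, so $G$ is a contraction on $L^1$, and $I-z^{-1}G$ is injective for $|z|>1$. Finally, $L(z)$ has a nontrivial kernel exactly when $\det(I-\Phi(z,0,1))=0$. ∎

Thus $P$ is meromorphic in the plane, and $L(z)P=zf-p_1A_{-1}$. Solving this equation gives the key equation of [16, 17]:

$$
P(z,t)=\int_{t-1}^t\bigl(zf(u)-p_1(u)A_{-1}(u)\bigr)\Phi(z,u,t)\,du\;\bigl(I-\Phi(z,t-1,t)\bigr)^{-1}.\tag{4}
$$

For a finite set $\mathcal S$ of roots, the partial sum of the root series is

$$
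p_j^{\mathcal S}=-\sum_{\chi\in\mathcal S}\operatorname*{Res}_{z=\chi}z^{-j-1}P(z,\cdot)=R^{j-1}\Pi_{\mathcal S}Nf.\tag{5}
$$

Here $\Pi_{\mathcal S}$ is the Riesz projection of $R$ for the eigenvalues $1/\chi$, $\chi\in\mathcal S$. The second equality follows from (2).

For necessity we need only the simplest boundaries. Let level $0$ be a single state, and let $Q_{0,1}=\beta(t)$ be a row vector with positive entries. We call $\beta$ a *restart vector*. The restart vectors form an open subset of the Fréchet space $C^\infty(\mathbb T;\mathbb R^K)$.

**Lemma 2.** *Each restart vector has exactly one periodic distribution. The map $\beta\mapsto f=p_0\beta$ is a homeomorphism onto an open subset of $C^\infty(\mathbb T;\mathbb R^K)$.*

*Proof.* Put $\mathcal Mf=((I-R)^{-1}Nf)\mathbf 1$. This operator maps $H^m$ to $H^{m+1}$. For a real periodic function $x$ and $f=x\beta$, the sequence $(x,Nf,RNf,\dots)$ solves the forward equations exactly when its total mass $x+\mathcal M(x\beta)$ is constant.

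At any time $t$, such a solution is an invariant signed measure for the chain observed once per period. Its positive and negative parts are also invariant, and each charges state $0$ unless it vanishes. So a nonzero solution has one sign, nonzero mass, and $x(t)\ne0$.

By the Fredholm alternative, $x+\mathcal M(x\beta)=1$ has a unique solution in each $H^m$. This solution is positive and depends continuously on $\beta$. The inverse map is $f\mapsto f/(1-\mathcal Mf)$, defined on the open set $\{f>0,\ \mathcal Mf<1\}$. ∎

## 3 The leading matrix and the ray condition

With $k$ Erlang arrival phases, the eigenvalues of $A(z,t)$ grow like $z^{1/k}$. The following definition isolates the matrix responsible for such growth.

**Definition 1.** A *normal form of order $k$* consists of a smooth, periodic, invertible complex matrix $S(t)$ and a matrix $\Delta=\operatorname{diag}(\zeta^{\ell_1},\dots,\zeta^{\ell_K})$, with integers $0\le\ell_i\le k-1$, such that

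$$
\Delta^{-1}S^{-1}\bigl(A(\zeta^k,t)S+\dot S\bigr)\Delta=\zeta\begin{bmatrix}F(t)&0\\0&0\end{bmatrix}+E(t,\zeta),\tag{6}
$$

where $E$ is a polynomial in $1/\zeta$. The lower block may be absent. We call $F$ the *leading matrix*. Let $Z(t)$ be the lower right block of $E^0(t)=E(t,\infty)$. The form is *nonresonant* if $\dot y=yZ$ has no nonzero solution of period one.

Every process has the trivial normal form, with $k=1$, $S=\Delta=I$, $F=A_1$ and no lower block.

**Definition 2.** The process is *regular* if it is given with a normal form of one of two types.

* **(I)** The form is nonresonant, and $F(t)$ is invertible and smoothly diagonalizable near every $t$.
* **(II)** The form is the trivial one, and $t\mapsto\det A_1(t)\cdot\operatorname{disc}A_1(t)$ has only simple zeros. Here $\operatorname{disc}$ is the discriminant of the characteristic polynomial.

Type (I) allows repeated and crossing eigenvalues. Type (II) allows eigenvalues to pass through zero, or to collide and leave the real axis. The polynomial $\det\cdot\operatorname{disc}$ has no repeated factor, so the singular part of its zero set has codimension at least two. By the transversality theorem, (II) therefore holds for an open dense set of smooth $A_1$ with positive entries.

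**Definition 3.** The *ray condition* holds if $F(t)$ is invertible for all $t$, and its eigenvalues lie on finitely many rays from the origin that do not depend on $t$.

**Theorem 1.** *Let the process be stable and regular, of order $k$.*

**(a)** *Suppose the ray condition holds. Then there are radii $r_q\in[q,q+1]$, defined for all large integers $q$ and independent of the boundary, with the following property. The set $\mathcal S_q$ of roots with $|\chi|<r_q^k$ has $O(q)$ elements, and for every boundary, every periodic distribution and every $M$,*

$$
\bigl\|p_j-p_j^{\mathcal S_q}\bigr\|_\infty\le C_M\,q^{-M}\,q^{-k(j-1)},\qquad j\ge2,\tag{7}
$$

*with $C_M$ independent of $j$ and $q$. If all the rates and $S$ are real analytic, then $C_Mq^{-M}$ may be replaced by $Ce^{-cq}$. Both bounds also hold for $j=1$ if every nonzero column of $Q_{0,1}S$ has an index $i$ in the upper block with $\ell_i=0$.*

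**(b)** *Suppose the ray condition fails, and let $\mathcal S_1,\mathcal S_2,\dots$ be any sequence of finite sets of roots. Then for all restart vectors outside a meagre set, there is no level $j\ge1$ at which $p_j^{\mathcal S_q}\to p_j$ in $L^1(\mathbb T)$.*

For type (II) the criterion involves $A_1$ alone. For example, a positive $2\times2$ matrix has distinct real eigenvalues. With two phases and positive $A_1$, therefore, (a) applies if $\det A_1(t)$ never vanishes, and (b) applies if it has zeros and all of them are simple.

A process of type (II) that satisfies the ray condition is also of type (I). To see this, note that the number of nonreal eigenvalues changes at a simple zero of the discriminant, whereas the ray condition keeps that number constant. So the eigenvalues are always distinct.

### 3.1 Phase-type arrivals and service, the $Ph_t/Ph_t/n$ queue

Consider $n$ identical servers with phase-type service. The service parameters are smooth and periodic, and the service subgenerator is invertible at every time. Level $j\ge1$ means that $n+j-1$ customers are present. Level $0$ contains all states with an idle server. Then

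$$
A_1=D_1\otimes I,\qquad A_0=D_0\oplus C_0,\qquad A_{-1}=I\otimes C_1,
$$

where $\oplus$ is the Kronecker sum. The matrices $D_0,D_1$ describe the arrivals, and $C_0,C_1$ describe the $n$ busy servers.

We say that a function has *fixed support* if each of its entries is either always positive or identically zero.

**Theorem 2.** *Suppose the queue is stable and its arrival process is one of the following.*

1. *Generalized Erlang, with positive phase rates $\lambda_1(t),\dots,\lambda_k(t)$.*
2. *Markov-modulated Poisson, with a nonzero intensity vector of fixed support.*
3. *Phase-type, with $D_0$ invertible, $\tau=-D_0\mathbf 1$ and $D_1=\tau\alpha$, where $\alpha$, $\tau$ and the off-diagonal part of $D_0$ have fixed support.*

*In cases 1 and 2, the bound (7) holds for all $j\ge1$, and it holds in its exponential form when the rates are analytic. In case 3, multiply all service rates by a speed $\gamma>0$. The same conclusion then holds for all but finitely many of the speeds at which the queue is stable. The order $k$ is one in case 2, and is otherwise the least number of phases in an interarrival time.*

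*Proof.* We check the hypotheses of Theorem 1(a). Call the evolution operator over one period the monodromy. The monodromy of $C_0$ has spectral radius less than one, since a service completion has positive probability from every phase.

In case 2, list the phases with positive intensity first. Then $F$ is positive and diagonal, and $Z$ is the Kronecker sum of a subgenerator and $C_0$. So the form is nonresonant. Arrivals occur only in the phases listed first, which gives the condition for $j=1$.

For cases 1 and 3 we use the Byrnes–Isidori coordinates of control theory (see [7]). Define columns and rows by

$$
v_0=\tau,\quad v_{i+1}=D_0v_i+\dot v_i,\qquad w_0=\alpha,\quad w_{i+1}=w_iD_0-\dot w_i .
$$

By induction, $v_i$ vanishes at the phases more than $i$ transitions away from the support of $\tau$, and is positive at those exactly $i$ transitions away. So $\alpha v_i=0$ for $i<k-1$, and $b(t)=\alpha v_{k-1}$ is positive. The identity $w_{i+1}v_l=w_iv_{l+1}-\frac d{dt}(w_iv_l)$ then gives

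$$
w_iv_l=0\quad(i+l<k-1),\qquad w_iv_l=b\quad(i+l=k-1).
$$

Complex vector bundles over the circle are trivial. We may therefore choose a smooth periodic matrix $U$ whose columns are a basis of the common kernel of $w_0,\dots,w_{k-1}$. For analytic rates we obtain an analytic $U$ by projecting a trigonometric approximation onto this kernel. The relations above show that $S_0=[v_0,\dots,v_{k-1},U]$ is invertible.

The map $x\mapsto(D_0+zD_1)x+\dot x$ acts on these columns by

$$
v_i\mapsto v_{i+1}\ \ (i<k-1),\qquad v_{k-1}\mapsto zbv_0+v_k,\qquad U\mapsto D_0U+\dot U .
$$

For $i\le k-2$ we have $w_i(D_0U+\dot U)=w_{i+1}U+\frac d{dt}(w_iU)=0$. Hence $D_0U+\dot U=UZ_0+v_0h$ for some matrix $Z_0$ and some row $h$.

Give $v_i$ the exponent $k-1-i$, give the columns of $U$ the exponent $k-1$, and take $S=S_0\otimes I$. Then (6) holds with $Z=Z_0\oplus C_0$ and $F=F_0\otimes I$, where $F_0$ is a cyclic shift with weights $1,\dots,1,b$. The eigenvalues of $F_0$ are the $k$ distinct $k$th roots of $b(t)>0$. So $F$ is smoothly diagonalizable and the ray condition holds.

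Each row of $Q_{0,1}$ has the form $\alpha\otimes x$. The only nonzero entry of $\alpha S_0$ is in the column of $v_{k-1}$, whose exponent is zero. This gives the condition for $j=1$.

It remains to check nonresonance. In case 1 there is no lower block. In case 3, resonance means that $\det(I-\Phi_{Z_0}\otimes\Phi_{\gamma C_0})=0$, where the two factors are monodromies. This determinant is an entire function of $\gamma$.

Choose $T$ so that $e^{TC_0(t)}$ has row sums at most $1/2$ for every $t$. For large $\gamma$, the evolution under $\gamma C_0$ over any interval of length $T/\gamma$ has row sums at most $3/4$. Thus $\Phi_{\gamma C_0}\to0$, and the determinant tends to one as $\gamma\to+\infty$. It therefore has finitely many positive zeros. ∎

## 4 Singularity analysis

Fix a normal form. Let $\mathcal L(\zeta)y$ be $\dot y$ minus the product of $y$ with the right side of (6). Then

$$
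\mathcal L(\zeta)(yS\Delta)=\bigl(L(\zeta^k)y\bigr)S\Delta .\tag{8}
$$

**Lemma 3.** *The number of roots with $|\chi|<r^k$ is $O(r)$. There are radii $\rho_q\to\infty$, independent of the boundary, such that $\|P(\zeta^k,\cdot)\|_\infty\le e^{C\rho_q}$ on $|\zeta|=\rho_q$.*

*Proof.* By (6) and Gronwall's inequality, $|\Phi(\zeta^k,u,t)|\le e^{C|\zeta|}$ for $|\zeta|\ge1$ and $|t-u|\le1$. A bound of the same form holds for $\mathcal D(\zeta)=\det(I-\Phi(\zeta^k,0,1))$, which is not identically zero by Lemma 1.

Take a circle on which $\mathcal D$ has no zeros, and let $n$ be its winding number there. Splitting the Laurent series of $\log(\zeta^{-n}\mathcal D)$ gives $\mathcal D=\zeta^ne^{h(1/\zeta)}\mathcal D_*(\zeta)$ outside the circle. Here $h$ is holomorphic near $0$, and $\mathcal D_*$ is entire of exponential type.

Jensen's formula gives the count. The minimum modulus estimate [10, Ch. I] gives radii $\rho_q\to\infty$ on which $|\mathcal D_*|\ge e^{-C\rho_q}$. Now apply Cramer's rule in (4). ∎

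Write $y=(y_+,y_0)$ according to the blocks of (6), and let $g=\mathcal L(\zeta)y$. If $F$ is invertible and the form is nonresonant, then

$$
\|y_0\|\le C\|g\|+C|\zeta|^{-1}\|y\|,\qquad|\zeta|\ge1.\tag{9}
$$

Indeed, solving the upper equation for $\zeta y_+F$ gives $\|y_+\|_{H^{-1}}\le C|\zeta|^{-1}(\|y\|+\|g\|)$. The lower equation is

$$
\dot y_0-y_0Z=g_0+y_+E^0_{+0}+O(|y|/|\zeta|),
$$

and its left side defines an isomorphism from $L^2$ to $H^{-1}$.

**Lemma 4.** *For a regular process satisfying the ray condition, there are $r_q\in[q,q+1]$ such that $\mathcal L(\zeta)$ is invertible and $\|\mathcal L(\zeta)^{-1}\|_{L^2\to L^2}\le C$ on $|\zeta|=r_q$, for all large $q$.*

*Proof.* We may assume type (I).

*Step 1: making $F$ Hermitian on each ray.* The spectral projection of $F(t)$ belonging to a given ray is smooth and periodic. Near each $t$, declare a smooth eigenbasis orthonormal. In this inner product the projections are self-adjoint, and on the range of each one, $F$ is a fixed unimodular constant times a self-adjoint map. These properties are linear in the inner product, so they survive gluing by a partition of unity.

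Choose periodic orthonormal frames for the ranges, and merge opposite rays. In the new basis for $y_+$,

$$
F=\operatorname{diag}\bigl(e^{i\theta_\nu}\Lambda_\nu(t)\bigr)_\nu .
$$

The $\theta_\nu$ are distinct modulo $\pi$. Each $\Lambda_\nu$ is Hermitian and commutes with a constant diagonal matrix $J_\nu$ of signs, with $J_\nu\Lambda_\nu\ge cI$. The change of basis alters $E$ but not $Z$.

*Step 2: reduction to one block.* Put $\xi_\nu=\zeta e^{i\theta_\nu}$. Pair the equation for the block $y_\nu$ with $y_\nu J_\nu$ and take real parts. The derivative term vanishes by periodicity, so

$$
|\operatorname{Re}\xi_\nu|\,\|y_\nu\|\le C(\|g\|+\|y\|).\tag{10}
$$

Fix $W$ large, and let $|\zeta|$ be large. If $|\operatorname{Re}\xi_\nu|\ge W$ for every $\nu$, then (9) and (10) give $\|y\|\le C\|g\|$.

Otherwise $|\operatorname{Re}\xi_\nu|<W$ for exactly one $\nu$, and the other real parts have modulus at least $c|\zeta|$. Then (9) and (10) bound all the other components of $y$, and hence also

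$$
\bigl\|\dot y_\nu-y_\nu(\xi_\nu\Lambda_\nu+E^0_{\nu\nu})\bigr\|,
$$

by $C\|g\|+C|\zeta|^{-1}\|y\|$. It suffices to choose the circles so that the operator in this last expression has a uniformly bounded inverse.

*Step 3: choosing the circles.* Let $\Phi_\nu(\xi,u,t)$ be the evolution operator of $\xi\Lambda_\nu+E^0_{\nu\nu}$. Because $\Lambda_\nu$ is Hermitian, its norm is at most $e^{C(1+|\operatorname{Re}\xi|)}$ for $|t-u|\le1$. So the entire function $\mathcal D_\nu(\xi)=\det(I-\Phi_\nu(\xi,0,1))$ is bounded on vertical strips.

Let $\operatorname{Re}\xi=W$, let $|v|=1$, and put $x(t)=v\Phi_\nu(\xi,0,t)$. If $W$ was chosen large enough, then

$$
\frac d{dt}\,xJ_\nu x^*\ge|x|^2\ge c .
$$

Integrating over a period gives $|x(1)-v|\ge c$. Hence $|\mathcal D_\nu|\ge c$ on the line $\operatorname{Re}\xi=W$.

The vertical translates of $\mathcal D_\nu$ thus form a normal family, and no limit of them vanishes identically. Hurwitz's theorem now has two consequences:

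* The number of zeros in a box $|\operatorname{Re}\xi|\le W+1$, $|\operatorname{Im}\xi-\sigma|\le1$ is bounded uniformly in $\sigma$.
* For each $\delta\in(0,1)$, the function $|\mathcal D_\nu|$ is bounded below on the points of $|\operatorname{Re}\xi|\le W$ at distance at least $\delta$ from the zeros.

By the first, there are $\delta>0$ and $r_q\in[q,q+1]$ at distance at least $\delta$ from the moduli of all zeros in the wider strips, for every $\nu$. By the second and variation of constants, the inverse required in Step 2 is uniformly bounded on these circles. So $\|y\|\le C\|g\|$ there. Since $\mathcal L(\zeta)$ has index zero, it is invertible. ∎

## 5 Error bound

*Proof of Theorem 1(a).* Take the radii of Lemma 4. Lemma 3 gives the number of terms. By the residue theorem and the substitution $z=\zeta^k$,

$$
p_j-p_j^{\mathcal S_q}=\frac1{2\pi i}\oint_{|\zeta|=r_q}P(\zeta^k,\cdot)\,\zeta^{-kj-1}\,d\zeta .\tag{11}
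$$

We approximate $P$ by a Laurent polynomial that does not contribute to this integral.

For $g=(g_+,g_0)$, let $x$ be the periodic solution of $\dot x-xZ=g_0$, and put

$$
\mathcal Qg=\bigl(-\zeta^{-1}(g_++xE^0_{0+})F^{-1},\ x\bigr).
$$

Substitution gives $\mathcal L\mathcal Q=I-\zeta^{-1}\mathcal R$. Here $\mathcal R$ is a polynomial in $1/\zeta$ whose coefficients map $H^{m+1}$ to $H^m$ for every $m$.

By (8), the function $Y=P(\zeta^k,\cdot)S\Delta$ solves $\mathcal LY=g$ with

$$
g=(\zeta^kf-p_1A_{-1})S\Delta .
$$

This is a polynomial in $\zeta$ of degree at most $2k-1$, with smooth coefficients. Define

$$
Y_n=\mathcal Q\sum_{l=0}^{n-1}\zeta^{-l}\mathcal R^lg,\qquad P_n=Y_n\Delta^{-1}S^{-1}.
$$

Then $\mathcal L(Y-Y_n)=\zeta^{-n}\mathcal R^ng$. Wherever $\mathcal L^{-1}$ is uniformly bounded on $L^2$, the differential equation shows that its norm from $L^2$ to $H^1$ is $O(|\zeta|)$. At such points,

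$$
\|P(\zeta^k,\cdot)-P_n\|_\infty\le C|\zeta|^{1-n}\|\mathcal R^ng\|\le C_n|\zeta|^{2k-n}.\tag{12}
$$

The Laurent polynomial $P_n$ has degree at most $2k-1$, so it contributes nothing to (11) when $j\ge2$. Taking $n\ge M+k$ proves (7).

Under the additional hypothesis on $Q_{0,1}S$, we have $g=\zeta^k(g',0)$ plus terms of degree at most $k-1$. Then $P_n$ has degree at most $k-1$, and the argument also covers $j=1$.

In the analytic case, all coefficients are bounded and holomorphic on some strip $|\operatorname{Im}t|<\sigma$. Variation of constants along horizontal lines shows that the map $g_0\mapsto x$ is bounded in the supremum norm, uniformly over narrower strips. Narrow the strip by $\sigma/(2n)$ at each application of $\mathcal R$. Cauchy's estimate gives

$$
\|\mathcal R^ng\|\le C(C'n)^n|\zeta|^{2k-1},
$$

with $C$ and $C'$ independent of $n$. The choice $n=\lfloor q/(eC')\rfloor$ in the first inequality of (12) gives the exponential bound. ∎

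## 6 Necessity of the ray condition

When the ray condition fails, we find a half-line on which $I-zR$ is almost singular in a fixed number of directions. We then show that this is incompatible with convergence of the series.

For an angle $\theta$, let $\mathcal T$ be the set of times at which $e^{i\theta}F(t)$ has an eigenvalue on the imaginary axis. Call $\theta$ *admissible* if $e^{i\theta}F$ is smoothly diagonalizable near each $t_0\in\mathcal T$, and its eigenvalues $a_l(t)$ have the following two properties whenever $\operatorname{Re}a_l(t_0)=0$:

* $\operatorname{Re}\dot a_l(t_0)\ne0$;
* if $a_{l'}(t_0)=a_l(t_0)$, then $\dot a_{l'}(t_0)=\dot a_l(t_0)$.

In that case $\mathcal T$ is closed and discrete, hence finite. Call $(t_0,l)$ a *down-crossing* if $\operatorname{Re}a_l(t_0)=0$ and $\operatorname{Re}\dot a_l(t_0)<0$. Let $d$ be the number of down-crossings.

**Lemma 5.** *If the process is regular and the ray condition fails, there is an admissible $\theta$ with $d\ge1$.*

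*Proof.* For type (II), set aside the finitely many zeros of $\det\cdot\operatorname{disc}$. Cover the remaining times by countably many intervals on which $F$ is smoothly diagonalizable, with nonzero eigenvalues $b_l(t)$. Exclude every $\theta$ that rotates one of the following numbers onto the imaginary axis:

* a value of $b_l$ at a critical point of $\arg b_l$;
* a value of $b_l$ at a point where $b_l=b_{l'}$ but $\dot b_l\ne\dot b_{l'}$;
* a nonzero eigenvalue at a time set aside;
* the derivative of the vanishing eigenvalue at a zero of $\det F$.

The first class excludes a null set, by Sard's theorem. The other classes are countable. At a zero of $\det F$ the eigenvalues are distinct, and the derivative in the last class is nonzero. So almost every $\theta$ remains, and all of these are admissible.

If $\det F$ has a zero, then $\mathcal T$ is nonempty for every $\theta$. Otherwise some continuous eigenvalue branch on $[0,1]$ has nonconstant argument, and $\mathcal T$ is nonempty for an interval of $\theta$. The number of eigenvalues in the right half-plane is periodic, so exactly half of the crossings are down-crossings. Hence $d\ge1$. ∎

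**Lemma 6.** *Let $\theta$ be admissible. If a lower block is present, assume that the form is nonresonant and that $F$ is invertible. Let $\zeta=se^{i\theta}$ with $s$ large.*

1. *On a subspace of $H^1$ of codimension $d$, we have $\|y\|\le C\|\mathcal L(\zeta)y\|$.*
2. *For every $M$ there is a $d$-dimensional subspace, depending on $s$, on which $\|\mathcal L(\zeta)y\|\le C_Ms^{-M}\|y\|$.*

*Proof of 1.* For each down-crossing $(t_0,l)$, require the $l$th coordinate of $y_+$ in the local eigenbasis to vanish at $t_0$. We claim that

$$
\|y_+\|\le o(1)\bigl(\|\dot y_+-\zeta y_+F\|+\|y_+\|\bigr),\qquad s\to\infty.\tag{13}
$$

Together with (9), this proves the assertion. Cutoffs and smooth changes of basis add only $O(\|y_+\|)$ inside the parentheses. By a partition of unity, we may therefore assume that $y_+$ is supported in a short interval around a given time $t_0$.

Suppose $t_0\notin\mathcal T$. Lyapunov's theorem, applied to the stable and unstable subspaces, gives a constant Hermitian matrix $X$ with $e^{i\theta}FX+X(e^{i\theta}F)^*\ge I$ near $t_0$. Pairing with $y_+X$ gives (13), with $C/s$ in place of $o(1)$.

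Suppose $t_0\in\mathcal T$. Diagonalizing gives scalar equations $\dot x-sax=h$, in which $\operatorname{Re}a$ can vanish only at $t_0$. Integrate forward where $\operatorname{Re}a<0$ and backward where $\operatorname{Re}a>0$. Each integration starts at a point where $x=0$. That point is $t_0$ for a down-crossing, and an endpoint of the interval otherwise. Thus

$$
|x(t)|\le\int\exp\Bigl(-s\Bigl|\int_u^t|\operatorname{Re}a|\Bigr|\Bigr)\,|h(u)|\,du .
$$

The Hilbert–Schmidt norm of this kernel tends to zero by dominated convergence. This proves (13).

*Proof of 2.* Fix a down-crossing $(t_0,l_0)$ and work in the local eigenbasis. Set $a_l=0$ for the coordinates of the lower block. Put $a=a_{l_0}(t_0)$ and $b=\dot a_{l_0}(t_0)$, so that $\operatorname{Re}a=0$ and $\operatorname{Re}b<0$. With $h=s^{-1/2}$ and $t=t_0+hx$, try

$$
y=\exp(ax/h+bx^2/2)\,w(x).
$$

The equation $\mathcal Ly=0$ becomes

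$$
h^{-1}w_l'-h^{-2}\bigl(a_l(t_0+hx)-a-bhx\bigr)w_l-(w\tilde E)_l=0,
$$

where $\tilde E$ is a smooth function of $t_0+hx$ and $h^2$.

If $a_l(t_0)=a$, then $l$ is in the upper block, since $a\ne0$ whenever a lower block is present. By admissibility the expression in parentheses is then $O(h^2x^2)$, and we multiply the equation by $h$. If $a_l(t_0)\ne a$, we multiply it by $h^2$. The two kinds of equation become

$$
w_l'=O(h),\qquad (a_l(t_0)-a)\,w_l=O(h).
$$

Each right side is a formal power series in $h$ with no constant term. Its coefficients are differential operators with polynomial coefficients, applied to $w$. The equations can therefore be solved recursively in the form

$$
w=e_{l_0}+\sum_{n\ge1}h^nw^{(n)}(x),
$$

where $e_{l_0}$ is a coordinate vector and each $w^{(n)}$ is a polynomial.

Truncate this series and multiply $y$ by a fixed cutoff equal to one near $t_0$. The Gaussian factor controls both the Taylor remainders and the cutoff error. So $\|y\|$ has exact order $h^{1/2}$, while $\|\mathcal Ly\|$ is smaller than any prescribed power of $h$ if enough terms are kept.

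The functions obtained from different down-crossings either have disjoint supports or have leading terms along different coordinate vectors. After normalization they are therefore uniformly linearly independent. ∎

**Lemma 7.** *Suppose the process is regular and the ray condition fails. Then there are no integer $n\geq 0$ and finite sets of roots $\mathcal S_q$ such that $R^n\Pi_{\mathcal S_q}\to R^n$ strongly on $H^1$.*

*Proof.* In this proof, norms and adjoints refer to $H^1$. We write $O(s^{-\infty})$ for a quantity that is $O(s^{-M})$ for every $M$. Take $\theta$ from Lemma 5 and put $z=(se^{i\theta})^k$.

For large $s$, (3) gives $I-zR=N(I-z^{-1}G)^{-1}L(z)$. By (8) and Lemma 6, the operator $I-zR$ is bounded below by $cs^{-k}$ on a subspace of codimension $d$. For each $M$, it is also $O(s^{-M})$ on a subspace of dimension $d$.

By the min–max principle, $(I-zR)^*(I-zR)$ has exactly $d$ eigenvalues that are $O(s^{-\infty})$, and the rest of its spectrum lies above $cs^{-2k}$. Let $\Gamma_s$ be the orthogonal projection belonging to these $d$ eigenvalues. It is nonzero and depends continuously on $s$, and

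$$
\|(I-zR)\Gamma_s\|=O(s^{-\infty}),\qquad\|(I-\Gamma_s)y\|\le Cs^k\|(I-zR)y\|.\tag{14}
$$

In particular,

$$
(zR)^n\Gamma_s=\Gamma_s+O(s^{-\infty}).\tag{15}
$$

Suppose that $R^n\Pi_q\to R^n$ strongly, where $\Pi_q=\Pi_{\mathcal S_q}$. Define

$$
T=(zR)^n\Pi_q,\qquad X_q(s)=\Gamma_sT\,\Gamma_s .
$$

The uniform boundedness principle gives $\|T\|\le Cs^{kn}$ for all $q$. Since $T$ commutes with $R$, (14) gives $(I-\Gamma_s)T\Gamma_s=O(s^{-\infty})$. Since $T^2=T(zR)^n$, (15) gives $(T^2-T)\Gamma_s=O(s^{-\infty})$. Both estimates are uniform in $q$. So there is an $s_1$, independent of $q$, such that

$$
\|X_q(s)^2-X_q(s)\|<\tfrac14\qquad(s\ge s_1).
$$

As $\|X\|\le\|X\|^2+\|X^2-X\|$, it follows that $\|X_q(s)\|\ne\frac12$ for $s\ge s_1$.

Now fix $q$. The operator $R$ is invertible on the finite-dimensional range of $\Pi_q$, so $I-zR$ has a uniformly bounded inverse there for large $s$. By (14), $\Pi_q\Gamma_s=O(s^{-\infty})$, and hence $X_q(s)\to0$ as $s\to\infty$. Continuity in $s$ now forces

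$$
\|X_q(s)\|<\tfrac12\qquad\text{for all }q\text{ and all }s\ge s_1 .
$$

Finally, fix $s$ large and let $q\to\infty$. Since $\Gamma_s$ has finite rank, $X_q(s)$ converges in norm to $\Gamma_s(zR)^n\Gamma_s$. By (15), this limit has norm close to one, which is a contradiction. ∎

*Proof of Theorem 1(b).* Fix $j\ge1$. By (5), the error at level $j$ is

$$
\mathcal E_qf=R^{j-1}(I-\Pi_q)Nf .
$$

Each $\mathcal E_q$ is a continuous linear map from $C^\infty(\mathbb T;\mathbb R^K)$ to $L^1$. Suppose the subspace $\{f:\mathcal E_qf\to0\}$ is not meagre. Then it is dense, and the Banach–Steinhaus theorem gives $\|\mathcal E_qf\|_{L^1}\le C\|f\|_{H^m}$ for some $m$ and all $q$. So $\mathcal E_qf\to0$ for every complex $f\in H^m$.

Given $y\in H^1$, take $f=(R^my)A_1$, so that $Nf=R^{m+1}y$. Then $R^{j+m}(I-\Pi_q)y\to0$ in $L^1$. By (1) and Lemma 1, $R^2$ is bounded from $L^1$ to $H^1$. Hence $R^{j+m+2}(I-\Pi_q)\to0$ strongly on $H^1$, contrary to Lemma 7.

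The subspace is therefore meagre for each $j$, and so is the union over $j$. Lemma 2 transfers this conclusion from $f$ to the restart vector. ∎

## 7 Summation of the series

A divergent root series may still determine the distribution. We use Lidskii's form of Abel summation [11].

Suppose some line through the origin contains no eigenvalue of any $F(t)$. Then the angles $\theta$ for which $\mathcal T$ is empty form a nonempty open set, invariant under $\theta\mapsto\theta+\pi$. Choose four such angles

$$
\theta_1<\theta_2<\theta_1+\pi<\theta_2+\pi
$$

whose rays contain no $k$th root of a root. These rays cut the $\zeta$-plane into four sectors, each of opening less than $\pi$.

Choose $\sigma>1$ so that $\sigma$ times each opening is still less than $\pi$. On the sector with bisecting angle $\psi$, put

$$
w_\delta(\zeta)=\exp\bigl(-\delta(\zeta e^{-i\psi})^\sigma\bigr).
$$

**Theorem 3.** *Suppose the process is stable and has a nonresonant normal form, and that some line through the origin contains no eigenvalue of any $F(t)$. Then for every boundary and every $j\ge2$, uniformly in $t$,*

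$$
p_j(t)=-\lim_{\delta\downarrow0}\ \lim_{q\to\infty}\sum_{1<|\zeta|<\rho_q}\operatorname{Res}\ w_\delta(\zeta)\,\zeta^{-kj-1}P(\zeta^k,t).
$$

*Proof.* Apply the residue theorem in the part of each sector with $1<|\zeta|<\rho_q$. We have $|w_\delta|\le\exp(-c\delta|\zeta|^\sigma)$, so by Lemma 3 the integrals over the outer arcs tend to zero as $q\to\infty$.

On the four rays, Lemma 6 with $d=0$ bounds $\mathcal L^{-1}$. Then (12) gives $P(\zeta^k,t)=O(|\zeta|^{2k-1})$. So the integrand is $O(|\zeta|^{-2})$ there, uniformly in $\delta$ and $t$.

As $\delta\downarrow0$, the integrals over the rays cancel in pairs by dominated convergence. The inner arcs, which are traversed clockwise, give $-p_j(t)$. ∎

### 7.1 Two examples with sinusoidal rates

Let $0<\lambda<\mu$ and $\rho=\lambda/\mu$. Put $\omega=e^{2\pi i/3}$ and $v=(1,\omega,\omega^2)^{\mathsf T}$. For a periodic function $a$ with $0<|a|<\lambda/2$, let $D_1(t)$ be the circulant matrix with first row

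$$
\tfrac13\bigl(\lambda+2\operatorname{Re}(a(t)\omega^{-l})\bigr),\qquad l=0,1,2.
$$

Its entries are positive, $D_1\mathbf 1=\lambda\mathbf 1$, and $D_1v=av$. In both examples $A_1=D_1$, so the process is of type (I). In both, the level by itself is an $M/M/1$ queue, so $p_j\mathbf 1=(1-\rho)\rho^j$.

**Example 1 (convergence to the wrong answer).** Consider the $MAP_t/M/1$ queue with service rate $\mu$ and its usual boundary. Take

$$
a(t)=\tfrac\lambda4e^{2\pi it},\qquad D_0=\mathbf 1e_1-(\lambda+1)I,
$$

so that the arrival phase is reset to its first value at rate one. The choice of $a$ follows Seeley's example of an operator with empty spectrum [22]. Put $\kappa=\lambda+\mu+1$.

The function $Pv$ solves a scalar equation with coefficient $za-\kappa+\mu/z$. The forcing term is $P\mathbf 1$ plus a polynomial in $z$. The monodromy is $e^{-\kappa+\mu/z}$, which differs from one for $|z|\ge1$. The same holds for $P\bar v$. So the only pole of $P$ is a simple one at $1/\rho$, and the root series reduces to a single term $\rho^jx(t)$.

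Put $h=xv$ and $d_j=p_jv-\rho^jh$. The forward equations give

$$
\dot h=(a/\rho-\mu-1)h+1-\rho,
$$

$$
\dot d_0=-(\lambda+1)d_0+\mu d_1+(\mu-a/\rho)h,\qquad
\dot d_j=ad_{j-1}-\kappa d_j+\mu d_{j+1}\quad(j\ge1).
$$

Suppose $d_j\equiv0$ for all large $j$. Since $a\ne0$, the last equation gives $d_j\equiv0$ for all $j\ge0$. The second then gives $h\equiv0$, which contradicts the first. So the series is wrong at infinitely many levels. In particular, the hypothesis about a line in Theorem 3 cannot be dropped.

**Example 2 (a threshold in the amplitude).** Now put $\kappa=\lambda+\mu$ and take

$$
A_0=-\kappa I,\qquad A_{-1}=\tfrac\mu3\mathbf 1\mathbf 1^{\mathsf T},\qquad\beta=\lambda\bigl(\tfrac12,\tfrac14,\tfrac14\bigr),\qquad a(t)=a_0(1+i\varepsilon\cos2\pi t),
$$

with $\varepsilon>0$ and $0<a_0\sqrt{1+\varepsilon^2}<\lambda/2$. The ray condition fails, but Theorem 3 applies because the eigenvalues avoid the imaginary axis. We have

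$$
\partial_t(Pv)=(za-\kappa)Pv+z\lambda(1-\rho)/4 .
$$

So $Pv$ has at most simple poles, located at $\chi_n=(\kappa+2\pi in)/a_0$, $n\in\mathbb Z$. Put $x_n=\varepsilon(n-i\kappa/2\pi)$. The $n$th term of the series for $p_jv$ is

$$
\frac{\lambda(1-\rho)}{4a_0}\,\chi_n^{-j}\,e^{2\pi int-x_n\sin2\pi t}\,(-i)^nI_n(x_n),
$$

where $I_n$ is the modified Bessel function. Debye's expansion of $I_n(nw)$ holds uniformly for $w$ near $\varepsilon$ [20, §10.41]. It gives

$$
|I_n(x_n)|^{1/|n|}\to\eta(\varepsilon)=\frac{\varepsilon\,e^{\sqrt{1+\varepsilon^2}}}{1+\sqrt{1+\varepsilon^2}}\qquad(|n|\to\infty).
$$

The upper limit in the root test is therefore $\eta(\varepsilon)e^{\varepsilon|\sin2\pi t|}$, at every level. Let $\varepsilon_1=0.4477\ldots$ solve $\eta(\varepsilon)e^\varepsilon=1$, and let $\varepsilon_2=0.6627\ldots$ solve $\eta(\varepsilon)=1$.

* For $\varepsilon<\varepsilon_1$, the series converges absolutely and uniformly. By Theorem 3 its sum is $p_j$ for $j\ge2$.
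* For $\varepsilon>\varepsilon_1$, its terms are unbounded during part of the period, at every level.
* For $\varepsilon>\varepsilon_2$, its terms are unbounded at every time and every level.

The first case shows that the meagre exceptional set in Theorem 1(b) can be nonempty. The constant $\varepsilon_2$ is the Laplace limit for Kepler's equation. The constant $\varepsilon_1$ is the bound of Petit and Cadilhac [21] for Rayleigh's expansion at a sinusoidal grating.

## 8 Conclusion

For a stable, regular QBD with smooth periodic rates, the root series is valid for all boundaries exactly when the ray condition holds. The success of the method for Erlang queues thus does not depend on commuting rate matrices. It comes from the fact that the leading eigenvalues are $k$th roots of a positive function. That fact persists for phase-type arrivals with fixed support and for any number of servers. When the eigenvalues rotate but avoid a line through the origin, Abel summation recovers the distribution from level two on.

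As in [17], the coefficients of the series involve the probabilities of levels zero and one, which must be computed separately. The criterion does not cover processes that are not regular. In particular, we have not decided whether the series can actually fail at the finitely many resonant speeds in Theorem 2.

## References

1. Birkhoff, G.D., Langer, R.E.: The boundary problems and developments associated with a system of ordinary linear differential equations of the first order. Proc. Amer. Acad. Arts Sci. 58 (1923)
2. Breuer, L.: The periodic BMAP/PH/c queue. Queueing Syst. 38, 67–76 (2001)
3. Davies, E.B.: Semi-classical states for non-self-adjoint Schrödinger operators. Comm. Math. Phys. 200, 35–41 (1999)
4. Davies, E.B.: Eigenvalues of an elliptic system. arXiv:math/0108063 (2001)
5. Dencker, N., Sjöstrand, J., Zworski, M.: Pseudospectra of semiclassical (pseudo-)differential operators. Comm. Pure Appl. Math. 57, 384–415 (2004)
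6. Gail, H.R., Hantler, S.L., Taylor, B.A.: Spectral analysis of M/G/1 and G/M/1 type Markov chains. Adv. Appl. Probab. 28, 114–165 (1996)
7. Ilchmann, A., Mueller, M.: Time-varying linear systems: relative degree and normal form. IEEE Trans. Automat. Control 52, 840–851 (2007)
8. Krejčiřík, D., Siegl, P., Tater, M., Viola, J.: Pseudospectra in non-Hermitian quantum mechanics. arXiv:1402.1082 (2014)
9. Latouche, G., Ramaswami, V.: Introduction to Matrix Analytic Methods in Stochastic Modeling. SIAM (1999)
10. Levin, B.Ya.: Distribution of Zeros of Entire Functions. American Mathematical Society (1964)
11. Lidskii, V.B.: Summability of series in the principal vectors of non-selfadjoint operators. Trudy Moskov. Mat. Obshch. 11, 3–35 (1962)
12. Lunyov, A.A., Malamud, M.M.: On transformation operators and Riesz basis property of root vectors system for $n\times n$ Dirac type operators. Application to the Timoshenko beam model. arXiv:2112.07248 (2021)
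13. Margolius, B.H.: Transient and periodic solution to the time-inhomogeneous quasi-birth death process. Queueing Syst. 56 (2007)
14. Margolius, B.H.: The matrices R and G of matrix analytic methods and the time-inhomogeneous periodic quasi-birth-and-death process. Queueing Syst. 60 (2008)
15. Margolius, B.H.: Asymptotic estimates for queueing systems with time-varying periodic transition rates. In: Lattice Path Combinatorics and Applications. Springer (2019)
16. Margolius, B.H.: Eulerian polynomials and quasi-birth-death processes with time-varying-periodic rates. In: Stochastic Processes and Functional Analysis: New Perspectives. American Mathematical Society (2021)
17. Margolius, B.H.: The periodic steady-state solution for queues with Erlang arrivals and service and time-varying periodic transition rates. Queueing Syst. (2023); arXiv:2107.13244
18. Mitrani, I., Chakka, R.: Spectral expansion solution for a class of Markov models: application and comparison with the matrix-geometric method. Perform. Eval. 23, 241–260 (1995)
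19. Nelson, B.L., Taaffe, M.R.: The $Ph_t/Ph_t/\infty$ queueing system: Part I, the single node. INFORMS J. Comput. 16, 266–274 (2004)
20. NIST Digital Library of Mathematical Functions, Chapter 10
21. Petit, R., Cadilhac, M.: Sur la diffraction d'une onde plane par un réseau infiniment conducteur. C. R. Acad. Sci. Paris Sér. B 262, 468–471 (1966)
22. Seeley, R.: A simple example of spectral pathology for differential operators. Comm. Partial Differential Equations 11, 595–598 (1986)
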